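# Low-Degree Learners of Forest Augmented Naive Bayes Classifiers Need Nearly as Many Examples as Logistic Regression with All Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Forest Augmented Naive Bayes (FAN) classifier on $n$ binary attributes is a Logistic Regression (LR) model with at most $2n$ parameters. Suppose the class posterior is that of an unknown FAN with polynomially bounded coefficients, and the attribute distribution is arbitrary. Exhaustive structure search then learns from $O(n\log n)$ examples. The LR model with all pairwise interactions avoids the search and learns from $O(n^2\log n)$.

We prove that low-degree learners cannot improve on the exponent 2. From $n^{2-\varepsilon}$ examples, every predictor that is a polynomial of degree $n^{\varepsilon/17}$ in the data has worst-case squared error at least $1-o(1)$, which is the error of ignoring the data. This holds although the optimal error is an arbitrarily small constant. More generally, for every set $H$ of candidate edges, learners of polylogarithmic degree need $|H|/\mathrm{polylog}\,|H|$ examples. These bounds are unconditional.

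For arbitrary polynomial-time learners we prove the weaker bound $n^{3/2-\varepsilon}$, assuming the hardness of sparse PCA with a near-critical negative spike.

## 1. Introduction

Tree and forest augmented classifiers add a few attribute dependencies to naive Bayes (Friedman et al., 1997). Feelders and Ivanovs (n.d.) show that such a structure indexes the same conditional distributions as an LR model with one interaction term per edge and no redundant parameters. This makes a single structure cheap to score by conditional loglikelihood, and they put it forward as a step towards efficient discriminative structure learning.

The LR view also shows what structure learning has to compete with. One can simply include all $\binom n2$ interactions. The resulting model contains every FAN and is fitted by one concave maximization. A forest has only $2n$ parameters, so searching for one should save a factor of about $n$ in sample size. With unlimited computation it does. We ask whether a tractable learner can obtain this saving.

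We construct distributions on which learners that are low-degree polynomials cannot. Even when the forest is known to lie in a given set of candidate edges, they need nearly one example per candidate. We also prove that no polynomial-time learner gets below exponent $3/2$, under a published hardness assumption. Neither result requires the learner to output a FAN, or to use any particular score or parameterization. Both concern the discriminative setting, where the posterior is exactly that of a FAN and the joint distribution need not be.

Section 2 defines the problem and gives the upper bounds. Section 3 constructs the hard distributions, and section 4 proves the low-degree bound for every set of candidate edges. Section 5 treats general polynomial-time learners, and section 6 discusses earlier work. Section 7 illustrates the effect of the construction on hill-climbing, and section 8 concludes.

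## 2. Preliminaries

### 2.1. FAN Classifiers and Logistic Regression

The attributes are $\mathbf x\in\{\pm1\}^n$ and the class is $y\in\{\pm1\}$. By Theorem 2 of Feelders and Ivanovs, the posteriors of strictly positive FANs with forest $F$ on the attributes are exactly those of the form

$$\ln\frac{P(y=1\mid \mathbf x)}{P(y=-1\mid \mathbf x)}=\beta_\emptyset+\sum_i\beta_ix_i+\sum_{\{i,j\}\in F}\beta_{ij}x_ix_j. \tag{1}$$

Their 0/1 coding spans the same functions as our $\pm1$ coding.

Let $H$ be a set of candidate edges. We write $\mathcal P(H)$ for the set of distributions of $(\mathbf x,y)$ that satisfy (1) for some forest $F\subseteq H$, with all coefficients at most $n^4$ in absolute value. The distribution of $\mathbf x$ is unrestricted.

### 2.2. Learners

The *risk* of a real-valued predictor $f$ is $\mathbb E(y-f(\mathbf x))^2$. The predictor $0$ has risk 1. The *Bayes risk* is the risk of $\mathbb E(y\mid\mathbf x)$. A learner receives $N$ independent examples and returns a predictor.

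**Proposition 1.** *Fix $\varepsilon>0$. On $\mathcal P(H)$, each of the following methods comes within $\varepsilon$ of the Bayes risk with probability $0.99$. Coefficients are restricted to $[-n^4,n^4]$ in both.*

*a) Maximizing the conditional loglikelihood over all forests, with $O(n\log n)$ examples.*

*b) Fitting one LR model with all interactions in $H$, with $O((n+|H|)\log n)$ examples. This takes polynomial time.*

*Proof:* This is the usual covering argument. Let each model have at most $s$ coefficients, and let the fitted model have loglikelihood at least that of the truth minus 1. Round its coefficients to a grid of spacing $1/(sN)$. The log-odds change by at most $1/N$, so the rounded model $g$ has loglikelihood at least that of the truth minus 2.

Put $h^2=1-\mathbb E\sum_y\sqrt{P_g(y\mid\mathbf x)P(y\mid\mathbf x)}$. For fixed $g$, Markov's inequality bounds the probability of this event by $e(1-h^2)^N$. There are at most $n^n$ forests and $(3n^4sN)^s$ grid points per model. A union bound gives $h^2=O(s\log(nN)/N)$, with $s=2n$ in a) and $s=1+n+|H|$ in b). The excess risk of $g$ is at most $8h^2$, and rounding changed the predictions by at most $1/N$. Finally, b) only requires maximizing a concave function over a box to within 1. □

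**Definition 2.** A learner has *degree* $D\ge1$ if its prediction at $\mathbf x$ is a polynomial of total degree at most $D$ in $\mathbf x$ and the entries of the training examples.

The coefficients of the polynomial are arbitrary and may depend on $H$, $N$ and a random seed. For example, $T$ fixed-size gradient steps on the squared loss of the all-interactions model give a learner of degree $O(T)$.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $g$ of degree at most $k$ in independent uniform signs satisfies

$$\|g\|_q\le(q-1)^{k/2}\|g\|_2\qquad\text{for real } q\ge2. \tag{2}$$

## 3. A Hard Family of FAN Classifiers

The idea is to let the interaction terms in (1) cancel almost exactly. Their sum predicts the class well, while any moderate number of them says almost nothing.

Fix $\eta\in(0,1)$. Call the attributes $1,\dots,m$ *children* and all others *roots*. Each child $j$ has a set $\Gamma_j$ of $d$ roots, its candidate parents, where $d\le m$. When all edges are allowed we take $m=d=\lfloor n/2\rfloor$ and $\Gamma_j=\{m+1,\dots,2m\}$.

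Choose $c\in\{\lceil8/\eta\rceil,\lceil8/\eta\rceil+1\}$ so that $m=2r+c$ for an integer $r$. We assume $m$ is large enough that $r\geq 1$. In sections 3 and 4, the letter $C$ denotes constants that depend only on $\eta$.

A *hidden structure* $\sigma=(p,w)$ gives each child a parent $p(j)\in\Gamma_j$ and a sign $w_j$. An example from $P_\sigma$ is drawn in three steps.

1. Draw $y$ and all roots as independent uniform signs.
2. Take $r$ entries $+1$, $r$ entries $-1$, and $c$ independent noisy copies of $y$, each equal to $y$ with probability $2/3$. Put these in uniformly random order to obtain $\mathbf z\in\{\pm1\}^m$.
3. Set $x_j=w_jz_jx_{p(j)}$ for each child $j$.

**Lemma 3.** *Under $P_\sigma$ the log-odds are $(\ln2)\sum_jw_jx_jx_{p(j)}$, and the Bayes risk is at most $8/c\le\eta$.*

*Proof:* The roots are independent of $(\mathbf z,y)$. Given $y$, the vector $\mathbf z$ is exchangeable. So the posterior depends only on $t=\sum_jz_j=\sum_jw_jx_jx_{p(j)}$. This is also the sum of the noisy copies, so $P(t\mid y=1)/P(t\mid y=-1)=2^t$. Given $y$, the predictor $3t/c$ has mean $y$ and variance $8/c$. □

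The edges $\{j,p(j)\}$ form a forest of stars. The posterior is that of a FAN whose conditional probabilities are all $1/3$, $1/2$ or $2/3$.

Write $z_S=\prod_{j\in S}z_j$, and let $a_k=\mathbb E(z_S\mid y=1)$ for $|S|=k$. The law of $(\mathbf z,y)$ is invariant under negation. Hence the density of $P_\sigma$ with respect to the uniform distribution $Q$ is

$$L_\sigma=\sum_{k=0}^mL_\sigma^{(k)},\qquad L_\sigma^{(k)}=a_k\,y^k\sum_{|S|=k}\ \prod_{j\in S}w_jx_jx_{p(j)}, \tag{3}$$

where $S$ ranges over sets of children.

**Lemma 4.** *We have $a_1=c/(3m)$, and $a_k^2\le2^c/\binom mk$ for all $k$.*

*Proof:* The first claim follows from $\mathbb E(t\mid y=1)=c/3$.

Let $b_l$ be the mean product of $l$ entries drawn without replacement from the $2r$ balanced signs. Then $\binom{2r}{l}b_l$ is the coefficient of $u^l$ in $(1-u^2)^r$. So $b_l=0$ for odd $l$. For even $l$, the inequality $\binom r{l/2}^2\le\binom{2r}l$ gives $b_l^2\le1/\binom{2r}l$.

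A set $S$ of size $k$ contains $i$ noisy copies with probability $\binom ci\binom{2r}{k-i}/\binom mk$. In that case $z_S$ has conditional mean $3^{-i}b_{k-i}$. Jensen's inequality gives $a_k^2\le\sum_i\binom ci/\binom mk$. □

## 4. The Lower Bound for Low-Degree Learners

Our main theorem is the following.

**Theorem 5.** *For each $\eta\in(0,1)$ there is a constant $C$ such that the following holds for every $H$ with $|H|\ge C$. There is a finite family in $\mathcal P(H)$, with all coefficients in $\{0,\pm\ln2\}$ and Bayes risk at most $\eta$, on which every learner of degree $D$ that uses $N$ examples has average expected risk at least*

$$1-C\left(\frac{D^{16}(N+1)\ln^2|H|}{|H|}\right)^{1/8}.$$

*If $H$ contains all edges, $|H|/\ln^2|H|$ can be replaced by $n^2$.*

The plan is to show that every low-degree polynomial has almost the same mean square on our data as on uniformly random data. We then apply this to the prediction error. Lemmas 6 and 7 control the density of the sample, Lemma 8 compares the mean squares, and Lemma 9 finds the sets $\Gamma_j$ inside $H$.

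### 4.1. The overlap of two structures

Let $\sigma=(p,w)$ and $\sigma'=(p',w')$ be independent, uniformly random hidden structures. Define

$$K_k=\mathbb E_Q\big[L_\sigma^{(k)}L_{\sigma'}^{(k)}\big].$$

Call a set $S$ of children *balanced* if every root occurs an even number of times in the list of all $p(j),p'(j)$ with $j\in S$. By (3),

$$K_k=a_k^2\sum_{\substack{|S|=k\\ S\text{ balanced}}}\ \prod_{j\in S}w_jw_j'. \tag{4}$$

**Lemma 6.** *Let $q\ge2$ be an integer. Then*

*a) $\|K_k\|_q\le Cq^k/(md)$ for $k=1,2,3$;*

*b) $\|K_k\|_q\le Cq^km^{-k/2}$ for $4\le k\le q$.*

*Proof:* Let $A_k$ be the number of balanced sets of size $k$. Given $p$ and $p'$, expression (4) is a polynomial of degree $k$ in the independent uniform signs $w_jw_j'$. By (2),

$$\|K_k\|_q\le q^{k/2}a_k^2\,\|A_k\|_q^{1/2}. \tag{5}$$

For b), we may assume $k\le m$, since otherwise $K_k=0$. Insert $A_k\le\binom mk$ and Lemma 4 into (5). Since $\binom mk\ge(m/k)^k$, we get $\|K_k\|_q\le2^c(qk/m)^{k/2}$, and $k\le q$ gives the claim.

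For a), put $u=m/d\ge1$. Condition on $p(j),p'(j)$ for all $j$ in a set $V$ of at most $3q$ children. There are two cases to bound.

- A set containing some $j\notin V$ is balanced with conditional probability at most $1/d$. Once everything else is fixed, at most one value of $p(j)$ balances it.
- A pair disjoint from $V$ is balanced with probability at most $3/d^2$. Its four parents must match up in one of three ways, and each way requires two independent coincidences.

The conditional means of $A_1,A_2,A_3$ are therefore at most

$$\begin{aligned}
3q+u&\le U_1:=4qu,\\
9q^2+3qu+3u^2&\le U_2:=15q^2u^2,\\
27q^3+m^3/d&\le U_3:=28q^3m^2u.
\end{aligned}$$

For $1\le i\le q$, expand $A_k^{i-1}$ as a sum over $(i-1)$-tuples of sets. In each term, condition on the parents of the children in those sets. This gives $\mathbb EA_k^i\le U_k\,\mathbb EA_k^{i-1}$, and hence $\|A_k\|_q\le U_k$.

By Lemma 4, $a_1^2,a_2^2\le C/m^2$ and $a_3^2\le C/m^3$. In each of the three cases, (5) is then at most $Cq^ku/m^2=Cq^k/(md)$. □

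### 4.2. Mean squares of low-degree polynomials

Let $\bar P$ be the law of $M\ge1$ examples obtained by drawing $\sigma$ uniformly and then sampling independently from $P_\sigma$. We also write $Q$ for the uniform law on $M$ examples. Put

$$\rho=M/(md).$$

The density of $\bar P$ is $\sum_{\ell\ge0}\Lambda_\ell$, where

$$\Lambda_\ell=\mathbb E_\sigma\sum_{k_1+\dots+k_M=\ell}\ \prod_{i=1}^ML_\sigma^{(k_i)}(\mathbf x^i,y^i).$$

We have $\Lambda_0=1$. Each monomial of $\Lambda_\ell$ contains exactly $\ell$ child variables, so its degree lies between $\ell$ and $3\ell$. Norms of functions of the data are taken under $Q$.

**Lemma 7.** *If $\rho\le1$, then $\|\Lambda_\ell\|_2^2\le(C\ell\rho^{1/4})^\ell$ for all $\ell\ge1$.*

*Proof:* We first show that

$$M\|K_k\|_{2\ell}\le(C\ell\rho^{1/4})^k\qquad(1\le k\le\ell). \tag{6}$$

For $k\le3$ this follows from Lemma 6a and $\rho\le\rho^{k/4}$. For $k\ge4$, note that $d\le m$ gives $m^{-2}\le M/m^2\le\rho$. Thus

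$$Mm^{-k/2}=\frac M{m^2}\,(m^{-2})^{(k-4)/4}\le\rho^{k/4},$$

and Lemma 6b gives (6).

Terms of $\Lambda_\ell$ with different $(k_1,\dots,k_M)$ are orthogonal. Using $K_0=1$ and grouping by the number $s$ of nonzero $k_i$, we obtain

$$\|\Lambda_\ell\|_2^2=\sum_{s=1}^\ell\binom Ms\sum_{\substack{k_1+\dots+k_s=\ell\\k_i\ge1}}\mathbb E_{\sigma,\sigma'}\prod_{i=1}^sK_{k_i}.$$

By Hölder's inequality, $\binom Ms\le M^s$ and (6), each composition of $\ell$ contributes at most $(C\ell\rho^{1/4})^\ell$. There are $2^{\ell-1}$ compositions. □

**Lemma 8.** *There is a constant $C$ such that, if $\gamma=C(D^{16}\rho)^{1/8}\le1$, every polynomial $g$ of degree at most $D$ in the $M$ examples satisfies*

$$\big|\mathbb E_{\bar P}\,g^2-\mathbb E_Q\,g^2\big|\le\gamma\,\mathbb E_Q\,g^2.$$

*Proof:* Since $g^2$ has degree at most $2D$, the difference equals $\sum_{\ell=1}^{2D}\mathbb E_Q[\Lambda_\ell\,g^2]$. Apply Hölder's inequality with exponents $D+1$ and $1+1/D$, and then (2) to both factors:

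$$\begin{aligned}
\big|\mathbb E_Q[\Lambda_\ell\,g^2]\big|&\le\|\Lambda_\ell\|_{D+1}\,\|g\|_{2+2/D}^2\\
&\le D^{3\ell/2}\|\Lambda_\ell\|_2\,(1+2/D)^D\|g\|_2^2.
\end{aligned}$$

Now $(1+2/D)^D\le e^2$ and $\ell\le2D$. By Lemma 7 the right side is at most $e^2\big(C'D^2\rho^{1/8}\big)^\ell\|g\|_2^2$ for a constant $C'$. For large enough $C$, the condition $\gamma\le1$ ensures that $\rho\le1$ and that this geometric series has ratio at most $1/2$. Its sum is then at most $\gamma\|g\|_2^2$. □

### 4.3. Arbitrary candidate edges

**Lemma 9.** *For every nonempty $H$ one can choose $m$ children and sets $\Gamma_j$ of $d\le m$ roots such that $\{j,i\}\in H$ for all $i\in\Gamma_j$, and*

$$md\ge\frac{|H|}{32(1+\ln|H|)^2}.$$

*Proof:* Direct each edge towards an endpoint whose degree is at least that of the other. A vertex with $k$ outgoing edges has $k$ neighbours of degree at least $k$, so $k\le\sqrt{2|H|}$.

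A random bipartition shows that some vertex set $W$ has at least $|H|/4$ edges directed out of it into its complement. Let $d_1\ge d_2\ge\dots$ count these edges at the vertices of $W$. At most $|H|$ of the counts are nonzero. Comparison with the harmonic series gives an $m$ with

$$md_m\ge\frac{|H|}{4(1+\ln|H|)}.$$

Take the first $m$ vertices as children. Let $d=\min(d_m,m)$, and give each child $d$ of its out-neighbours outside $W$. If $d=d_m$ we are done. Otherwise $md=m^2$, and $d_m\le\sqrt{2|H|}$ gives the claim. □

*Proof of Theorem 5:* Use the sets of Lemma 9, or those of section 3 if $H$ contains all edges. Since $m\ge\sqrt{md}$, the construction is defined once $|H|$ is large. By Lemma 3, the distributions $P_\sigma$ belong to $\mathcal P(H)$ and have the stated coefficients and Bayes risk.

Take $M=N+1$, the last example being the test example $(\mathbf x,y)$. Fix the learner's random seed and let $f$ be its prediction. If $\gamma>1$ there is nothing to prove. Otherwise apply Lemma 8 to $g=y-f$. Under $Q$ the test label is independent of $f$, so

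$$\mathbb E_{\bar P}(y-f)^2\ge(1-\gamma)\big(1+\mathbb E_Qf^2\big)\ge1-\gamma.$$

The lower bound on $md$ completes the proof. □

For $|H|\ge n$ and polylogarithmic degree, Theorem 5 matches Proposition 1b up to polylogarithmic factors.

### 4.4. Sharpness

Low-degree learners do succeed on our family once they have slightly more than $n^2$ examples.

**Proposition 10.** *Let $H$ contain all edges. Some learner of degree $O(\log^3n)$ has expected risk at most $\eta+o(1)$ on every $P_\sigma$, using $O(n^2\log^3n)$ examples.*

*Proof:* For $i\in\Gamma_j$, let $W_{ji}=w_j$ if $i=p(j)$, and $W_{ji}=0$ otherwise. The statistic $yx_jx_i/a_1$ has mean $W_{ji}$ and variance $O(m^2)$. Averaging it over a batch of $O(m^2)$ examples makes the variance as small a constant as we wish.

Let $\Phi=e_3/4-3e_5/2$, where $e_k$ is the $k$th elementary symmetric polynomial in five variables. On the diagonal $\Phi$ equals $(5u^3-3u^5)/2$. So for $\mu\in\{0,\pm1\}$ it takes the value $\mu$ at $(\mu,\dots,\mu)$ and has zero gradient there. As $\Phi$ is multilinear, it maps five independent estimates with mean $\mu$ and variance at most $v\le1$ to one with mean $\mu$ and variance $O(v^2)$.

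Iterate $\lceil\log_2(6\log_2m)\rceil$ times on independent batches. This uses $O(\log^3m)$ batches and gives unbiased estimates $\hat W_{ji}$ of degree $O(\log^3m)$ and variance at most $m^{-6}$. The predictor $(3/c)\sum_{j,i}\hat W_{ji}x_jx_i$ is within $O(1/m)$ of $3t/c$ in $L^2$, and $3t/c$ has risk $8/c\le\eta$. □

## 5. A Lower Bound for All Polynomial-Time Learners

To remove the restriction to polynomials, we use the following assumption of Buhai, Ding and Tiegel (2024), specialized to dimension $k^2+1$ and to polynomial time.

**Assumption 11.** Let $\mathbf s$ be uniform among the vectors in $\{0,\pm1\}^{k^2}$ with $k$ nonzero entries, and let $\mathbf v=(-1,\mathbf s)/\sqrt{k+1}$. Fix $\delta\in(0,0.1]$, and let $\theta\in(0,1)$, possibly depending on $k$. No polynomial-time algorithm distinguishes $o(k^{2-\delta})$ samples of $\mathcal N(0,I-\theta\mathbf v\mathbf v^\top)$ from samples of $\mathcal N(0,I)$ with success probability $1-o(1)$.

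They state the assumption for every $\theta\in(0,1)$ and apply it with $\theta=(k+1)/(k+2)$. We apply it closer to 1, with $\theta=1-k^{-16}$.

**Theorem 12.** *Let $H$ contain all edges and let $\varepsilon>0$. Under Assumption 11, no polynomial-time learner has the following guarantee. From $n^{3/2-\varepsilon}$ examples of any distribution in $\mathcal P(H)$ with Bayes risk at most $1/100$, it returns with probability $2/3$ a polynomial-time classifier with error rate at most $1/3$.*

*Proof:* Suppose such a learner exists. We may assume that $\varepsilon\le0.1$ and that it uses $N=\lfloor n^{3/2-\varepsilon}\rfloor$ examples. We pack $k$ sparse problems into one forest and hide the given instance among them.

*The packed distribution.* Let $\mathbf s_1,\dots,\mathbf s_k\in\{0,\pm1\}^{2k^2}$ have $k$ nonzero entries each and disjoint supports. Put $\mathbf v_\tau=(-1,\mathbf s_\tau)/\sqrt{k+1}$. To generate an example, draw a uniform *context* $\tau\in\{1,\dots,k\}$, and then draw

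$$(\xi_0,\boldsymbol\xi)\sim\mathcal N(0,I-\theta\mathbf v_\tau\mathbf v_\tau^\top).$$

The attributes are of two kinds.

- There are $k$ context signs $u_1,\dots,u_k$, of which only $u_\tau$ equals $+1$.
- For each $j\le2k^2$ there are $b=\lceil8\log_2k\rceil$ signs $x_{j1},\dots,x_{jb}$. They are chosen so that $\tilde\xi_j=k\sum_i2^{-i}x_{ji}$ is as close as possible to $\xi_j$.

Thus $n=\Theta(k^2\log k)$. The *ideal* label is drawn with log-odds

$$k^6\sum_{l=1}^k\frac{1+u_l}2\,\langle\mathbf s_l,\tilde{\boldsymbol\xi}\rangle.$$

The supports are disjoint, so the interaction terms form a forest of stars centred at the $u_l$. All coefficients are at most $k^7\le n^4$. The ideal distribution therefore lies in $\mathcal P(H)$.

*Replacing the label.* The difference $\xi_0-\langle\mathbf s_\tau,\boldsymbol\xi\rangle$ is a centred Gaussian with variance $(k+1)k^{-16}$. Also $\operatorname{Var}\xi_0\ge1/2$. So, except with probability $O(k^{-5})$,

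$$|\xi_0-\langle\mathbf s_\tau,\boldsymbol\xi\rangle|\le k^{-6},\qquad\max_j|\xi_j|\le k,\qquad|\xi_0|\ge k^{-5}.$$

On this event, rounding changes the inner product by at most $k^22^{-b}\le k^{-6}$. For large $k$ the log-odds then have the sign of $\xi_0$ and absolute value at least $k/2$.

Hence the ideal label agrees with both $\operatorname{sign}\xi_0$ and the sign of the log-odds, except with probability $O(k^{-5})$. In particular, the Bayes risk is $o(1)$. Since $N=o(k^4)$, labelling all training examples by $\operatorname{sign}\xi_0$ changes their joint law by $o(1)$ in total variation.

*One round of the test.* We are given samples as in Assumption 11. Choose a context $\tau^*$ uniformly, and choose uniformly random $\mathbf s_l$ with disjoint supports for $l\ne\tau^*$. More than $k^2$ coordinates lie outside these supports. Choose a uniformly random injection of the last $k^2$ coordinates of the given samples into those positions, together with uniformly random sign changes.

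Generate $N$ training examples, labelled by $\operatorname{sign}\xi_0$. For contexts other than $\tau^*$, sample directly. For $\tau^*$, use a fresh given sample: take its first coordinate as $\xi_0$, embed the rest, and fill the unused coordinates with independent standard Gaussians. Abandon the round if this requires more than $2N/k$ given samples, which has probability $o(1)$.

Run the learner, with a time limit. Evaluate its classifier on $k$ further examples from context $\tau^*$, built in the same way. Accept if the observed error rate is at most $0.45$.

*Analysis.* If there is no spike, the test labels are fair coins independent of the predictions. The round then accepts with probability at most $e^{-k/200}$.

Now suppose there is a spike, and fix it. The embedding turns it into a vector $\mathbf s_{\tau^*}$ such that $(\mathbf s_1,\dots,\mathbf s_k)$ is uniform among all tuples with disjoint supports, independently of $\tau^*$. With ideal labels, the training set and the classifier are also independent of $\tau^*$.

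With probability $2/3$ the classifier has error at most $1/3$. By Markov's inequality, its error is then at most $0.4$ in at least a sixth of the contexts. So the round accepts with probability at least $1/9-o(1)$.

Run $\lceil\ln k\rceil$ independent rounds on fresh samples, and report a spike if any round accepts. The answer is correct with probability $1-o(1)$. The number of given samples used is

$$O\big((N/k+k)\log k\big)=k^{2-2\varepsilon}\,\mathrm{polylog}\,k=o(k^{2-\varepsilon}).$$

This contradicts Assumption 11 with $\delta=\varepsilon$. □

## 6. Related Work

Roos et al. (2005) and Feelders and Ivanovs establish the equivalence with logistic regression that makes a fixed FAN easy to fit. Grossman and Domingos (2004) give a heuristic for discriminative structure search. When the *joint* distribution is tree-structured, the Chow–Liu algorithm learns it from a nearly linear number of examples (Bhattacharyya et al., 2021). We know of no earlier superlinear sample lower bound for tractable discriminative learning of FANs.

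The closest results are those of Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). They give evidence that efficient $k$-sparse linear regression with Gaussian covariates needs about $k^2$ examples. The idea of hiding the label in a near-cancellation of the relevant predictors is theirs, and Theorem 12 uses their device of taking one coordinate of a negatively spiked sample as the response.

Their bounds do not transfer directly. They require about $k^2$ separately drawn covariates, whereas the $n^2$ predictors of a FAN search are products determined by only $n$ bits. Using their covariates as attributes gives at most a linear bound in $n$. Their low-degree bounds also concern detection, while Theorem 5 bounds the prediction risk itself. Turning a learner into a test on held-out data is standard; see Daniely et al. (2013).

The low-degree method and the calculation with two independent copies of the hidden object are described by Hopkins (2018) and Kunisky et al. (2019). Schramm and Wein (2022) introduced the mean squared error formulation that we follow. The combination of Hölder's inequality and hypercontractivity in Lemma 8 is the one behind the level-$k$ inequalities (O'Donnell, 2014).

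Low-degree bounds do not in general imply hardness for all polynomial-time algorithms (Mao, 2026). We draw no such conclusion from Theorem 5.

## 7. Illustration: Hill-Climbing with AIC

Feelders and Ivanovs start from naive Bayes and change one edge at a time, scoring by conditional loglikelihood minus the number of parameters. We examine the population version of this score,

$$N\sup_\beta\mathbb E\ln P_\beta(y\mid\mathbf x)-\text{number of parameters}.$$

This leaves out sampling fluctuations in the fitted likelihood. Call the edges $\{j,p(j)\}$ *true*.

**Proposition 13.** *Let the distribution be $P_\sigma$, and let $N<m^2/c^2$. A FAN with a nonempty forest that contains at most $m/c$ true edges has a lower population score than naive Bayes on the same attributes.*

*Proof:* Let $J$ be the set of children whose true edge is present, and let $\ell=|J|$. From $\mathbb Et^2\ge0$ we get $a_2\ge-1/(m-1)$, so $\kappa=1+(\ell-1)a_2\ge1/2$ when $\ell\ge1$. Put $h=(a_1/\kappa)\sum_{j\in J}z_j$, with $h=0$ if $J$ is empty. Then $|h|\le1$ and $\mathbb Eh^2\le2\ell a_1^2\le\ell c^2/m^2$.

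We claim that $y-h$ is orthogonal to every predictor of the FAN. Up to sign, each predictor is a product of some $z_j$ and some roots. If a root remains in this product, it is orthogonal to every function of $(\mathbf z,y)$. The predictors $1$ and $z_jz_{j'}$ are even under negation of $(\mathbf z,y)$, while $y-h$ is odd. This leaves $z_j$ with $j\in J$, for which $\mathbb Eyz_j=a_1=\mathbb Ehz_j$.

So for any log-odds function $g$ of the FAN,

$$\mathbb E\ln P_g(y\mid\mathbf x)=\mathbb E\big[hg/2-\ln(2\cosh(g/2))\big]\le-\ln2+\mathbb Eh^2.$$

The inequality holds pointwise. Maximizing over $g$ gives $-\ln2$ plus the Kullback–Leibler divergence of a coin with mean $h$ from a fair coin, and this divergence is at most $h^2$.

Naive Bayes attains at least $-\ln2$. The forest thus gains at most $N\ell c^2/m^2$, which is less than its number of edges. □

When all edges are allowed, a search guided by this score must therefore add $\Omega(n)$ correct edges at once before the interactions pay for themselves, unless $N=\Omega(n^2)$.

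## 8. Conclusion

The translation of a FAN to an LR model with $2n$ parameters yields polynomial-time learning from $O(n\log n)$ examples when the forest is known. We have shown that for learners of polylogarithmic degree this saving disappears when the forest must be found. Up to polylogarithmic factors, they need one example for every candidate edge.

For all polynomial-time learners we have only a conditional result: under Assumption 11, the best sample exponent lies between $3/2$ and $2$. Whether it equals 2 remains open. It is also open whether subperfect structures with more parents per attribute force larger exponents.
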